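# An ISS Small-Gain Theorem with Periodic Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-gain theorem for finite networks of ordinary differential equations assumes input-to-state stable (ISS) subsystems, with gains that compare amplitudes along all trajectories. We keep the small-gain condition, but require the gain estimates only for periodic signals that satisfy the equations up to a defect, whose size enters the estimates. For gains between amplitudes, the network is then ISS if and only if each isolated subsystem is Lyapunov stable. This strictly contains the theorem of Dashkovskiy, Rüffer and Wirth. Gains between time averages also yield ISS, if the network is forward complete and the isolated subsystems have Hurwitz linearizations. For arbitrary, possibly noncausal, measures of size that control the median amplitude, ISS is equivalent to Lyapunov stability of the origin, under a condition that excludes finite escape. We apply the result to networks of Lur'e systems with superlinear power nonlinearities.

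**Keywords** Interconnected systems – input-to-state stability – small-gain theorem – periodic solutions – continuation

**MSC-classification:** 93D25 (Primary) 34C25, 93A15, 93C10 (Secondary)

## 1 Introduction

Input-to-state stability [20] describes how a nonlinear system responds to bounded disturbances, and small-gain theorems derive it for a network from estimates for the parts. For two subsystems this goes back to Jiang, Teel and Praly [12]. Dashkovskiy, Rüffer and Wirth [5] proved that a finite network of ISS subsystems is ISS if its gain matrix satisfies $(\Gamma\circ D)(s)\not\geq s$ for all $s\neq0$, where $D$ is a diagonal operator larger than the identity.

Their theorem has since been extended to Lyapunov gains [6], to vector Lyapunov functions [13], and to infinite networks [14, 18]; see the survey [11]. Integral estimates replace amplitudes in [4, 15], and Angeli and Nešić [1] characterize ISS by time averages. These results start from a global stability estimate along all trajectories, or from a Lyapunov inequality on the whole state space.

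In the theory of integral quadratic constraints, estimates are needed only on signals already known to be square integrable. They may therefore be noncausal, and stability follows by a homotopy [16]; see also [2, 7]. The classical argument uses finite linear gains to advance in steps of fixed length. Periodic signals have also been used before, to define cyclo-dissipativity [10] and to refine asymptotic gains [19].

In this paper the condition on $\Gamma$ is that of [5], but the gains only have to be valid for periodic, approximate solutions. Such an estimate contains no transient term, and it also holds for many unstable systems. We prove three statements for finite networks.

- For gains between amplitudes, the network is ISS exactly when each isolated subsystem is Lyapunov stable.
- For gains between time averages, a forward complete network is ISS if each isolated subsystem has a Hurwitz linearization.
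- For any measures of size that control the median amplitude, and under a condition excluding finite escape, the network is ISS exactly when its origin is Lyapunov stable.

The first statement strictly contains the theorem of [5]. The other two remove the restriction to amplitudes, and the third also removes causality, while the gains remain nonlinear. All three rest on a characterization of ISS by a priori bounds for periodic orbits, which to our knowledge is new. Its proof combines the closing of almost periodic arcs, familiar from chain recurrence [3], with a connectedness argument and the superposition theorem of Sontag and Wang [21].

Section 2 defines periodic gains, and Section 3 contains the main theorem and its proof. In Section 4 we recover the theorem of [5] and examine the hypotheses. Section 5 treats Lur'e networks, including one for which no amplitude gains satisfy the small-gain condition. Section 6 concludes.

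## 2 Problem description

**Notation.** The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ have their usual meaning. Vectors in $\mathbb R^m_+$ are ordered componentwise and carry the maximum norm, and $\mathbf 1=(1,\dots,1)^T$. For $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^{N_i}$ we put $|x|=\max_i|x_i|$. The closed ball of radius $r$ about $0$ is $B_r$, and $\|\cdot\|_\infty$ is the essential supremum norm.

The mean of a $T$-periodic function is $\langle v\rangle=\frac1T\int_0^Tv\,dt$. The *median amplitude* $\operatorname{med}(x)$ of a periodic function $x$ is the least $r\ge0$ such that $|x(t)|\le r$ during at least half of a period.

**Problem statement.** We study the network

$$\dot x_i=f_i(x,u),\quad i=1,\dots,n,\qquad\text{or briefly}\qquad \dot x=f(x,u).\tag{1}$$

The map $f$ is continuous, locally Lipschitz in $x$ uniformly for $u$ in compact sets, and $f(0,0)=0$. Inputs are measurable and essentially bounded. The network is *forward complete* if all solutions exist for all $t\ge0$. It is *ISS* if, in addition,

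$$|x(t)|\le\beta(|x(0)|,t)+\gamma(\|u\|_\infty),\qquad t\ge0,$$

for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$.

A solution is *unforced* if $u=0$. The word *stable* always means Lyapunov stability of the origin for $u=0$. The *$i$-th isolated subsystem* is the $i$-th equation of (1) with $u=0$ and $x_j=0$ for $j\ne i$.

A *gain matrix* is an array $\Gamma=(\gamma_{ij})_{i,j=1}^m$ with entries in $\mathcal K\cup\{0\}$. Diagonal entries are allowed. It acts on $\mathbb R^m_+$ by $\Gamma(s)_i=\sum_j\gamma_{ij}(s_j)$. The *small-gain condition* of [5] asks for $\alpha_1,\dots,\alpha_m\in\mathcal K_\infty$ such that, with $D(s)_i=s_i+\alpha_i(s_i)$,

$$(\Gamma\circ D)(s)\not\geq s\qquad\text{for all }s\in\mathbb R^m_+\setminus\{0\}.\tag{2}$$

In [5] it is assumed that each subsystem, with the other states regarded as inputs, satisfies

$$|x_i(t)|\le\beta_i(|x_i(0)|,t)+\sum_{j\ne i}\gamma_{ij}(\|x_{j,[0,t]}\|_\infty)+\gamma(\|u\|_\infty),\tag{3}$$

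with $\beta_i\in\mathcal{KL}$ and $\gamma\in\mathcal K$. We replace (3) by a test on periodic signals.

**Definition 1.** A *test orbit* is a triple $z=(T,x,u)$, where $T>0$, $x$ is a Lipschitz $T$-periodic curve in the state space, and $u$ is a $T$-periodic input. A *weight* is a continuous nondecreasing function $w:\mathbb R_+\to[1,\infty)$. Given a weight, the *excitations* of $z$ are

$$E_i(z)=\max\Big\{\|u\|_\infty,\ \big\|w(|x|)\,\big(\dot x_i-f_i(x,u)\big)\big\|_\infty\Big\},\qquad E(z)=\max_iE_i(z).$$

We call $\dot x_i-f_i(x,u)$ the *defect* of the $i$-th equation.

**Definition 2.** Let $S_i$ assign a number $S_i(x_i)\ge0$, its *size*, to each periodic signal $x_i$. An $n\times n$ gain matrix $\Gamma$ is a *periodic gain matrix* for these sizes if there are a weight $w$ and $\gamma\in\mathcal K_\infty$ such that, for all test orbits and all $i$,

$$S_i(x_i)\le\sum_{j=1}^n\gamma_{ij}\big(S_j(x_j)\big)+\gamma\big(E_i(z)\big).\tag{4}$$

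The $i$-th inequality involves only the $i$-th equation. It bounds the periodic solutions of $\dot x_i=f_i(x,u)+d_i/w(|x|)$, where the other states, $u$ and $d_i$ are free periodic signals. The signal $d_i$ is only a probe: the network (1) need not have such an input. Enlarging $w$ makes (4) weaker.

**Additional preliminaries.** We use the following part of the superposition theorem [21, Theorem 1]; see also [17, Chapter 2].

**(SW)** *A forward complete system (1) is ISS if the origin is globally asymptotically stable for $u=0$ and there is $\phi\in\mathcal K$ such that every solution satisfies $\inf_{t\ge0}|x(t)|\le\phi(\|u\|_\infty)$.*

Part (i) of the next lemma is the key lemma of [5]. We include a proof because we allow diagonal entries.

**Lemma 3.** *Let the $m\times m$ gain matrix $\Gamma$ satisfy (2).*

*(i) There is $\chi\in\mathcal K_\infty$ such that $s\in\mathbb R^m_+$, $r\ge 0$ and $s\le\Gamma(s)+r\mathbf 1$ imply $|s|\le\chi(r)$.*

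*(ii) There is $\eta\in\mathcal K_\infty$ such that the matrix $\tilde\Gamma=(\gamma_{ij}+\eta)$ satisfies the small-gain condition.*

*Proof.* (i) Let $b(r)$ be the supremum of $|s|$ over the solutions of the inequality. Suppose $b(r)=\infty$. Then there are solutions $s^k$ whose components in a set $I\ne\emptyset$ tend to infinity, while the others remain bounded. Hence, for some constant $c$,

$$s^k_i\le\sum_{j\in I}\gamma_{ij}(s_j^k)+c,\qquad i\in I.$$

Put $\sigma_i^k=(\mathrm{Id}+\alpha_i)^{-1}(s_i^k)$ for $i\in I$, and $\sigma^k_i=0$ otherwise. For large $k$ we have $s^k_i-\sigma^k_i=\alpha_i(\sigma_i^k)\ge c$ for $i\in I$. This gives $\sigma^k\le\Gamma(D(\sigma^k))$, contrary to (2).

So $b$ is finite and nondecreasing. If $b(r)\not\to0$ as $r\to0$, compactness gives $s\ne0$ with $s\le\Gamma(s)\le\Gamma(D(s))$, again contrary to (2). Hence $b$ has a majorant in $\mathcal K_\infty$.

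(ii) Let $\eta(r)=\chi^{-1}(r/2)/(m+1)$, and let $\tilde D$ apply $\mathrm{Id}+\eta$ to each component. If $\sigma\le\tilde\Gamma(s)$ with $s=\tilde D(\sigma)$, then $s\le\Gamma(s)+(m+1)\eta(|s|)\mathbf 1$. By (i), $|s|\le|s|/2$, so $\sigma=0$. ∎

## 3 Main results

### 3.1 The small-gain theorem

**Theorem 4 (small-gain theorem with periodic gains).** *Let $\Gamma$ satisfy the small-gain condition (2).*

**(a) Amplitudes.** *Suppose $\Gamma$ is a periodic gain matrix for $S_i(x_i)=\|x_i\|_\infty$. Then (1) is ISS if and only if every isolated subsystem is stable.*

**(b) Means.** *Suppose $\Gamma$ is a periodic gain matrix for $S_i(x_i)=\psi_i(\langle h_i(|x_i|)\rangle)$, where $\psi_i,h_i\in\mathcal K_\infty$ and $h_i$ is locally Lipschitz. Assume that (1) is forward complete, that $f(\cdot,0)$ is $C^1$ near $0$, and that each matrix $\frac{\partial f_i}{\partial x_i}(0,0)$ is Hurwitz. Then (1) is ISS.*

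**(c) General sizes.** *Let $\Gamma$ be $m\times m$, and let $S$ be any map from test orbits to $\mathbb R^m_+$. Suppose that, for some weight and some $\gamma,\psi\in\mathcal K_\infty$, all test orbits satisfy*

$$S(z)\le\Gamma(S(z))+\gamma(E(z))\mathbf 1,\qquad \operatorname{med}(x)\le\psi\big(|S(z)|+E(z)\big).\tag{5}$$

*Assume either that (1) is forward complete, or that $\|x\|_\infty$ is bounded on every set of test orbits on which $T$, $|S|$ and $E$ are bounded. Then (1) is ISS if and only if it is stable.*

**Remark 5.** Part (a) assumes neither forward completeness nor attractivity of any subsystem. Part (b) covers the sizes $\langle|x_i|^p\rangle^{1/p}$ for $1\le p<\infty$. In (c) the sizes may involve outputs, derivatives, Fourier coefficients or noncausal filters. In all three parts, the only stability assumption is a local one at the origin.

### 3.2 A criterion for a single system

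The following theorem carries the global part of the argument.

**Theorem 6.** *Suppose that, for some weight and some $\phi\in\mathcal K_\infty$, all test orbits satisfy*

$$\operatorname{med}(x)\le\phi(E(z)).\tag{6}$$

*Assume also one of the following:*

- *(F1) system (1) is forward complete;*
- *(F2) $\|x\|_\infty$ is bounded on every set of test orbits on which $T$ and $E$ are bounded.*

*If (1) is stable, then it is ISS.*

We close arcs to test orbits in two ways. The first is by a straight segment. Define $\kappa\in\mathcal K_\infty$ by

$$\kappa(r)=w(r)\Big(2r+\max_{|\xi|\le r}|f(\xi,0)|\Big)\ge r.\tag{7}$$

A segment between two points of $B_r$, traversed in unit time with $u=0$, has weighted defect at most $\kappa(r)$. The second way applies to near returns, and it gives the next lemma.

**Lemma 7.** *Assume (6). For all $R,\varepsilon>0$ there is a number $M(R,\varepsilon)$ with the following property. If $x$ solves (1) on an interval $J$, with $\|u\|_\infty\le R$ and*

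$$|x(t)|>\phi\big(\max\{\|u\|_\infty,\varepsilon\}\big)+\varepsilon\qquad\text{for all }t\in J,$$

*then $\operatorname{meas}\{t\in J:|x(t)|\le R\}\le M(R,\varepsilon)$.*

*In particular, an unforced solution that is bounded as $t\to\infty$ satisfies $\liminf_{t\to\infty}|x(t)|=0$. The same holds for $t\to-\infty$.*

*Proof.* Choose $t_R\in(0,1]$ such that solutions starting in $B_R$, with inputs bounded by $R$, stay in $B_{R+1}$ for time $t_R$. Let $\ell$ be a Lipschitz constant of $f(\cdot,u)$ on $B_{R+2}$ for $|u|\le R$. Choose $0<\delta\le\min\{1,\varepsilon\}$ with

$$w(R+2)\,(t_R^{-1}+\ell)\,\delta\le\varepsilon .$$

Suppose that $t_1,t_2\in J$ satisfy $t_2\ge t_1+1$, $x(t_1)\in B_R$ and $|x(t_2)-x(t_1)|\le\delta$. On $[t_1,t_2]$ put

$$\tilde x(t)=x(t)+\max\Big\{0,\,1-\frac{t-t_1}{t_R}\Big\}\big(x(t_2)-x(t_1)\big).$$

Then $\tilde x(t_1)=\tilde x(t_2)$. The defect of $\tilde x$ is at most $(t_R^{-1}+\ell)\delta$ on $[t_1,t_1+t_R]$, where $|\tilde x|\le R+2$, and it vanishes afterwards. Periodic extension of $\tilde x$ and $u$ gives a test orbit with $E\le\max\{\|u\|_\infty,\varepsilon\}$. Since $|\tilde x-x|\le\varepsilon$, we have $|\tilde x(t)|>\phi(E)$ for all $t$. This contradicts (6).

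Now cover $B_R$ by $M$ subsets of diameter at most $\delta$. By what we have shown, the times in $J$ at which $x$ visits one fixed subset lie in an interval of length $1$. This proves the bound. The last assertion follows by taking for $J$ a half-line and letting $\varepsilon\to0$. ∎

*Proof of Theorem 6.* Let $\mathcal A$ be the set of initial values whose unforced solutions exist for all $t\ge0$ and tend to $0$.

*Step 1: local attractivity.* By stability, unforced solutions starting near $0$ are bounded. By Lemma 7 they come arbitrarily close to $0$, and by stability they converge to $0$. Hence $B_\rho\subset\mathcal A$ for some $\rho>0$, and $\mathcal A$ is open. Fix $\varepsilon_0>0$ with $\phi(\varepsilon_0)+\varepsilon_0\le\rho$.

*Step 2: the basic inequality.* Given $r\ge\rho$, put $R=\phi(\kappa(r))$ and $M=M(R,\varepsilon_0)$. Let $x$ be a solution on $[0,t_1]$, where $t_1\ge0$, such that

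$$|x(0)|\le r,\qquad\|u\|_\infty\le r,\qquad x(t_1)\in\mathcal A.$$

Continue it with zero input until the first time $t_2\ge t_1$ at which it lies in $B_\rho$. Then return to $x(0)$ along a segment in unit time. The result is a test orbit with period $t_2+1$ and $E\le\kappa(r)$.

By (6), this orbit spends at least half of its period in $B_R$. By Lemma 7, the interval $[t_1,t_2)$ contributes at most $M$ to that time. Therefore

$$\frac{t_2+1}{2}\le\operatorname{meas}\{t\in[0,t_1]:|x(t)|\le R\}+M+1.\tag{8}$$

*Step 3: global attractivity.* We show that $\mathcal A$ is closed. Let $\xi_k\in\mathcal A\cap B_r$ converge to $\xi$. Denote the unforced solutions from $\xi_k$ and $\xi$ by $x^k$ and $x$. By (8) with $t_1=0$, the solution $x^k$ reaches $B_\rho$ at a time $t^k\le2M+1$. We may assume $t^k\to t^*$.

The solution $x$ exists beyond $t^*$. Under (F1) this is clear. Under (F2), the test orbits of Step 2 have bounded periods and excitations, so $|x^k|\le C$ on $[0,t^k]$ with $C$ independent of $k$. If $x$ escaped at or before $t^*$, then $|x(t)|>C$ for some $t<t^*$. By continuous dependence, the same would hold for $x^k(t)$ with $k$ large, which is impossible.

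It follows that $x(t^*)=\lim_k x^k(t^k)\in B_\rho$, so $\xi\in\mathcal A$. Being nonempty, open and closed, $\mathcal A$ is the whole state space. Thus the origin is globally asymptotically stable for $u=0$.

*Step 4: inputs.* Let $x$ be any solution, and take $r\ge\max\{\rho,|x(0)|,\|u\|_\infty\}$. By Step 3, the construction of Step 2 applies to every $t_1$ in the interval of existence.

By (8), the period of the resulting test orbit is at most $2(t_1+M+1)$. Under (F2) this bounds $x$ on $[0,t_1]$, uniformly for $t_1$ in bounded sets. So (1) is forward complete in both cases.

Since $t_2\ge t_1$, letting $t_1\to\infty$ in (8) shows that $x$ spends infinite time in $B_R$. Lemma 7, applied with radius $\max\{R,r\}$, gives

$$\inf_{t\ge0}|x(t)|\le\phi(\max\{\|u\|_\infty,\varepsilon\})+\varepsilon\qquad\text{for every }\varepsilon>0.$$

Let $\varepsilon\to0$ and apply (SW). ∎

### 3.3 From the subsystems to the network

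Two lemmas pass stability from the isolated subsystems to the network. The first is a continuation principle that needs no linear gain bound.

**Lemma 8.** *Let $f^\tau(x,u)$, $\tau\in[0,1]$, be continuous in $(\tau,x,u)$ and locally Lipschitz in $x$, uniformly for $(\tau,u)$ in compact sets. Let $f^\tau(0,0)=0$. Fix a weight, and let $E^\tau$ be the excitation for $f^\tau$. Suppose that, for some $\phi\in\mathcal K_\infty$,*

$$\|x\|_\infty\le\phi(E^\tau(z))\qquad\text{for all test orbits and all }\tau.\tag{9}$$

*If $\dot x=f^\tau(x,u)$ is stable for one $\tau$, then it is ISS for all $\tau$.*

*Proof.* Estimate (9) implies (6) and (F2). By Theorem 6, stability and ISS are therefore equivalent for each $\tau$. Let $\Sigma\ne\emptyset$ be the set of $\tau$ for which they hold. Define $\kappa$ by (7), with the maximum taken also over $\tau$.

For every $\tau$, each unforced solution that is bounded on $[0,\infty)$ satisfies

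$$|x(t)|\le\phi\big(\kappa(|x(0)|)\big),\qquad t\ge0.\tag{10}$$

Indeed, if $x(0)\ne0$, Lemma 7 provides arbitrarily large $t_1$ with $|x(t_1)|\le|x(0)|$. We close $x|_{[0,t_1]}$ by a segment and apply (9).

For $\tau\in\Sigma$ all unforced solutions satisfy (10). By continuous dependence this bound passes to limits in $\tau$, and it implies stability. So $\Sigma$ is closed.

Let $\tau_0\in\Sigma$. For some $t_0>0$, the unforced time-$t_0$ map of $f^{\tau_0}$ sends $B_1$ into $B_{1/2}$. For $\tau$ near $\tau_0$, the corresponding map is defined on $B_1$ and sends $B_1$ into itself. The unforced solutions starting in $B_1$ are then bounded, so they satisfy (10), and $\tau\in\Sigma$. Thus $\Sigma$ is also open, and $\Sigma=[0,1]$. ∎

Means do not detect rare excursions, so part (b) needs a different argument.

**Lemma 9.** *Under the assumptions of Theorem 4(b), estimate (6) holds for some $\phi\in\mathcal K_\infty$, and the network is stable.*

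*Proof.* *Step 1: the median.* By (4) and Lemma 3, $S_i(x_i)\le\chi(\gamma(E))$ for all $i$. By Markov's inequality, $h_i(|x_i|)$ exceeds $2n\langle h_i(|x_i|)\rangle$ on at most a fraction $1/(2n)$ of the period. Hence

$$\operatorname{med}(x)\le\max_ih_i^{-1}\big(2n\,\psi_i^{-1}(\chi(\gamma(E)))\big),$$

which is (6).

*Step 2: small periodic responses.* Let $u=0$. A quadratic Lyapunov function for the Hurwitz matrix $\frac{\partial f_i}{\partial x_i}(0,0)$ provides a small closed ellipsoid $K_i$ about $0$ and constants $\varepsilon,C,\lambda>0$ with the following properties.

- The set $K_i$ contains $\{|x_i|\le\varepsilon\}$.
- It is forward invariant for the $i$-th subsystem under all measurable inputs with $|x_j|\le\varepsilon$, $j\ne i$.
- Two solutions $y,\tilde y$ in $K_i$ with the same such input satisfy

$$|y(t)-\tilde y(t)|\le Ce^{-\lambda t}|y(0)-\tilde y(0)|.\tag{11}$$

We use the same constants for all $i$, and we are free to decrease $\varepsilon$. There is also $\Lambda>0$ such that $|\dot y|\le\Lambda|y|$ on $K_i$ when all inputs vanish.

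Let $v=(v_1,\dots,v_n)$ be measurable and periodic with $|v|\le\varepsilon$. By (11), the $i$-th subsystem with inputs $v_j$, $j\ne i$, has a unique periodic solution $y_i$ in $K_i$. This solution depends continuously, in the supremum norm, on $v$ in $L^1$ over a period. If $v$ is Lipschitz, (4) applies with $E_i=0$ and gives

$$S_i(y_i)\le\gamma_{ii}(S_i(y_i))+\sum_{j\ne i}\gamma_{ij}(S_j(v_j)).\tag{12}$$

By mollification, (12) holds for measurable $v$ as well.

*Step 3: an orbit leaving the origin.* Suppose the network is not stable. After decreasing $\varepsilon$, there are unforced solutions that start arbitrarily close to $0$ and reach the sphere $|x|=\varepsilon$. Their first hitting times tend to infinity. Shift these times to $0$ and apply the Arzelà–Ascoli theorem. This gives an unforced solution $x$ on $(-\infty,0]$ with $|x|\le\varepsilon$ and $|x(0)|=\varepsilon$. By Lemma 7, $\liminf_{t\to-\infty}|x(t)|=0$.

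Let $I\ne\emptyset$ be the set of indices $l$ with $x_l\not\equiv0$. For each $l\in I$ fix $t_l\le0$ with $x_l(t_l)\ne0$.

*Step 4: a periodic signal that is amplified at every node.* Given $\delta>0$, choose $t_-<\min_{l\in I}t_l$ with $|x(t_-)|\le\delta$. Choose $L\ge1$ so that $Ce^{-\lambda L}|\xi|\le\delta$ for all $\xi\in K_i$ and all $i$.

Build one period of $v$ as follows. For each $l\in I$ in turn, play the piece $x|_{[t_-,t_l]}$, and follow it by a pause of length $L$ in which $v=0$. Let $y_i$ be the periodic responses from Step 2.

At the end of each pause, comparison with the zero solution in (11) gives $|y_i|\le\delta$. On each piece, $v_i$ and $y_i$ solve the same equation. Hence $|y_i-v_i|\le2C\delta e^{-\lambda t}$, where $t$ is the time since the piece began. As $h_i$ is locally Lipschitz,

$$\int_{\text{pieces}}h_i(|y_i|)\,dt\ \ge\ \int_{\text{period}}h_i(|v_i|)\,dt-C'\delta,$$

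with $C'$ independent of $\delta$, $t_-$ and $L$.

Let $i\in I$ and let $\delta$ be small. At the end of the piece with index $l=i$ we have $|y_i|\ge|x_i(t_i)|/2$. The first unit of the following pause therefore adds at least

$$h_i\big(e^{-\Lambda}|x_i(t_i)|/2\big)>0$$

to the integral of $h_i(|y_i|)$. This amount does not depend on $\delta$. So for small $\delta$ we obtain $S_i(y_i)\ge S_i(v_i)>0$ for all $i\in I$. For $i\notin I$ we have $S_i(v_i)=0$.

By (12), the nonzero vector $s=(S_i(y_i))_i$ satisfies $s\le\Gamma(s)$. This contradicts (2). ∎

*Proof of Theorem 4.* (c) By (5) and Lemma 3, $|S(z)|\le\chi(\gamma(E(z)))$. Hence (6) holds, and so does (F1) or (F2). By Theorem 6, stability implies ISS. The converse is immediate.

(b) Combine Lemma 9 with Theorem 6.

(a) Let $P_i^\tau x$ be obtained from $x$ by multiplying every $x_j$, $j\ne i$, by $\tau\in[0,1]$. Put

$$f_i^\tau(x,u)=f_i(P^\tau_ix,u).$$

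Then $f^1=f$, and $f^0(\cdot,0)$ is the product of the isolated subsystems.

Let $z=(T,x,u)$ be a test orbit and $s=(\|x_i\|_\infty)_i$. Since $w$ is nondecreasing, $E_i(T,P_i^\tau x,u)\le E^\tau(z)$. Apply the $i$-th inequality in (4) to $(T,P_i^\tau x,u)$, for each $i$. Monotonicity of the gains gives

$$s\le\Gamma(s)+\gamma(E^\tau(z))\mathbf 1 .$$

By Lemma 3, (9) holds with $\phi=\chi\circ\gamma$. Lemma 8 shows that $f^1$ is ISS if and only if $f^0$ is stable. ∎

## 4 Interpretation of the periodic gain condition

### 4.1 Connections to known results

ISS gains are periodic gains, up to an arbitrarily small enlargement.

**Proposition 10.** *Suppose each subsystem satisfies (3), and put $\gamma_{ii}=0$. Then, for every $\eta\in\mathcal K_\infty$, the matrix $(\gamma_{ij}+\eta)$ is a periodic gain matrix for the amplitudes.*

*Proof.* Let $\beta=\max_i\beta_i$. Choose $a\in\mathcal K_\infty$ with $\beta(a(R),0)\le\eta(R)/2$ for all $R$. For $k\in\mathbb Z$ choose $T_k>0$ with $\beta(2^{k+1},T_k)\le\eta(2^k)/2$.

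By Gronwall's inequality there is $\varepsilon_k>0$ with the following property. Suppose that on an interval of length at most $T_k$ we have $|x|,|u|\le2^{k+1}$ and $|\dot x_i-f_i(x,u)|\le\varepsilon_k$. Then $x_i$ stays within $\eta(2^k)/2$ of the exact solution of the $i$-th subsystem with the same initial value and the same inputs.

Choose $\theta\in\mathcal K_\infty$ with $\theta\le\mathrm{Id}$ and $\theta(2^{k+1})\le\varepsilon_k$ for $k<0$. Choose a weight with $w(a(2^k))\ge2^{k+1}/\varepsilon_k$ for $k\ge0$.

Consider a test orbit with $R=\|x\|_\infty\in[2^k,2^{k+1}]$; the case $R=0$ is trivial. If $E_i>\theta(R)$, then $\|x_i\|_\infty\le\theta^{-1}(E_i)$. So let $E_i\le\theta(R)$. Then $\|u\|_\infty\le R$. Wherever $|x|>a(R)$, the defect of the $i$-th equation is at most $\theta(R)/w(a(R))\le\varepsilon_k$.

Fix $t$. Let $t_0$ be the last time in $[t-T_k,t]$ with $|x(t_0)|\le a(R)$, and let $t_0=t-T_k$ if there is none. In both cases $\beta(|x_i(t_0)|,t-t_0)\le\eta(R)/2$. Compare $x_i$ with the exact solution on $[t_0,t]$ and use (3). This gives

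$$|x_i(t)|\le\eta(R)+\sum_{j\ne i}\gamma_{ij}(\|x_j\|_\infty)+\gamma(E_i).$$

Since $\eta(R)\le\sum_j\eta(\|x_j\|_\infty)$, estimate (4) holds with $\gamma+\theta^{-1}$ in place of $\gamma$. ∎

Estimate (3) implies that the isolated subsystems are stable. Hence Proposition 10, Lemma 3(ii) and Theorem 4(a) together yield the main theorem of [5].

For a single system we obtain an exact criterion.

**Corollary 11.** *System (1) is ISS if and only if it is stable and there are a weight and $\phi\in\mathcal K_\infty$ such that $\|x\|_\infty\le\phi(E(z))$ for all test orbits.*

*Proof.* Sufficiency follows from Theorem 6. For necessity, regard (1) as one subsystem and apply Proposition 10 with $\eta=\mathrm{Id}/2$. ∎

Already part (a) is strictly stronger than the theorem of [5].

**Example 12.** Let $x_1=(\zeta,y)$, with the maximum norm, and consider

$$\dot\zeta=-\zeta+3a(\zeta)\min\{|x_2|,1\},\qquad\dot y=-y+Kc(\zeta),\qquad\dot x_2=-x_2+y/4+u.$$

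Here $K>0$ and $a,c:\mathbb R\to[0,1]$ are Lipschitz. We assume that $a=0$ on $(-\infty,2]$, that $a(3)=1$, and that $c\not\equiv0$ vanishes outside $(1,2)$.

Take $w=1$. If $E_1<1$, then $\dot\zeta\le E_1-1<0$ whenever $\zeta\in[1,2]$. A periodic $\zeta$ must therefore avoid $(1,2)$, and $\|y\|_\infty\le E_1$. If $E_1\ge1$, then $\|y\|_\infty\le(K+1)E_1$. In both cases $\|\zeta\|_\infty\le3\|x_2\|_\infty+E_1$. So $\gamma_{12}(s)=3s$ and $\gamma_{21}(s)=s/4$ are periodic gains. The isolated subsystems are stable, and the network is ISS for every $K$.

Now take any gains satisfying (3). Start the first subsystem at $(3,0)$, keep $x_2=1$ for an arbitrarily long time, and then set $x_2=0$. The variable $y$ then reaches $c_0K$, where $c_0>0$ depends only on $c$. Hence $\gamma_{12}(1)\ge c_0K$. The constant input $x_1=(0,4)$ shows that $\gamma_{21}(4)\ge1$. For $K\ge4/c_0$ we get $\Gamma(s)\ge s$ at $s=(4,1)^T$, so (2) fails for all such gains.

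### 4.2 The role of the defect

It is not enough to test exact periodic solutions, even if all subsystems are ISS.

**Example 13.** Let $x_1=(\zeta,y)$ and

$$\dot\zeta=-\frac{\zeta}{1+x_2^2},\qquad\dot y=-y+\zeta x_2,\qquad\dot x_2=-x_2+y.$$

Every solution of the first subsystem with bounded input $x_2$ tends to $0$. Both subsystems are ISS by (SW), and their linearizations are Hurwitz. The only exact periodic solution of the first subsystem is $x_1=0$. So exact periodic solutions admit the gains $\gamma_{12}=0$ and $\gamma_{21}=\mathrm{Id}$, which satisfy (2).

Start the network at $(\zeta,y,x_2)=(8,2,1)$. As long as $\zeta\ge4$, comparison with the cooperative linear system for $\zeta=4$ gives $y\ge2e^t$ and $x_2\ge e^t$. Consequently

$$\zeta(t)\ge8\exp\Big(-\int_0^\infty e^{-2s}\,ds\Big)=8e^{-1/2}>4.$$

These inequalities therefore persist for all $t$, and the solution is unbounded.

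### 4.3 Unstable subsystems

Periodic gains do not imply stability. Suppose that $\dot x_i=A_ix_i+v_i$ and that $A_i$ has no eigenvalue on the imaginary axis. Convolution with the two-sided Green function gives $\|x_i\|_\infty\le C\|v_i\|_\infty$ for all periodic solutions, whether or not $A_i$ is Hurwitz. By Theorem 4(a), a coupling whose periodic amplitude gains satisfy (2) can never stabilize an unstable subsystem.

More is true under the gain assumptions of part (a). By Lemma 7, a bounded unforced solution of $f^\tau$ on $\mathbb R$ comes arbitrarily close to $0$ in both time directions. Closing it by short segments and using (9) shows that it vanishes. So the origin is the maximal invariant set in $B_1$ for every $\tau$. By the continuation and product properties of the Conley index [3], the index of the origin in the network is the smash product of its indices in the isolated subsystems.

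## 5 Application to Lur'e networks

Consider the subsystems

$$\dot x_i=A_ix_i+b_i\big(-|y_i|^{p_i-2}y_i+g_i(x)+u_i\big),\qquad y_i=c_i^Tx_i\in\mathbb R.\tag{13}$$

Here $A_i$ is Hurwitz, $p_i>2$, and $q_i=p_i/(p_i-1)$. The couplings $g_i$ are locally Lipschitz and satisfy, with constants $k_{ij}\ge0$,

$$|g_i(x)|\le\sum_{j\ne i}k_{ij}|y_j|^{p_j/q_i}.$$

Let $G_i(s)=c_i^T(sI-A_i)^{-1}b_i$. We use the multipliers of O'Shea, Zames and Falb [22]. Forced Lur'e systems are treated with such multipliers in [9], for nonlinearities of bounded slope. ISS for superlinear nonlinearities is obtained in [8] by passivity. The next result allows both noncausal multipliers and superlinear growth, in a network with nonlinear gains.

**Corollary 14.** *Let $\mu_i$ be signed measures on $\mathbb R$ with total variations $m_i<1$, and put $\hat\mu_i(\omega)=\int e^{-\mathrm i\omega t}d\mu_i(t)$. Suppose that*

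$$\operatorname{Re}\big[(1-\hat\mu_i(\omega))\,G_i(\mathrm i\omega)\big]\ge0\qquad\text{for all }\omega\in\mathbb R\text{ and all }i.\tag{14}$$

*Suppose also that some vector $s$ with positive entries satisfies*

$$\frac{1+m_i}{1-m_i}\sum_{j\ne i}k_{ij}\,s_j^{q_j/q_i}<s_i,\qquad i=1,\dots,n.\tag{15}$$

*Then the network (13) is ISS.*

*Proof.* We check the assumptions of Theorem 4(c) with $w=1$. Write $\|v\|_p=\langle|v|^p\rangle^{1/p}$, and for a test orbit put

$$Y_i=\|y_i\|_{p_i},\qquad S_i=\big\||y_i|^{p_i-1}\big\|_{q_i}=Y_i^{p_i-1},\qquad H_i=\|g_i(x)+u_i\|_{q_i}.$$

Below, $C$ denotes constants that do not depend on the test orbit. By Minkowski's inequality,

$$H_i\le\sum_{j\ne i}k_{ij}S_j^{q_j/q_i}+CE.\tag{16}$$

*The gains.* Fix $i$ and drop it from the notation. Let $v=-|y|^{p-2}y+g+u$. Since $A$ is Hurwitz, $y=\tilde y+e$, where $\tilde y$ is the periodic response of $G$ to $v$. The term $e$ is the response to the defect, so $\|e\|_\infty\le CE$.

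By Parseval's identity and (14), $\langle v\,(\tilde y-\mu*\tilde y)\rangle\ge0$. Substitute $\tilde y=y-e$, and use Hölder's inequality together with $\|\mu*y\|_p\le mY$. This gives

$$0\le-(1-m)SY+(1+m)HY+(1+m)(S+H)\,CE .$$

Let $\theta>0$. Either $Y\le CE/\theta$, or

$$(1-m)S\le(1+m)\big(H+\theta(S+H)\big).$$

Given $\nu>1$, we may thus choose $\theta$ so small that in both cases

$$S\le\nu\,\frac{1+m}{1-m}\,H+(CE/\theta)^{p-1}.$$

Together with (16), this is the first inequality in (5), with $\gamma_{ii}=0$ and

$$\gamma_{ij}(r)=\nu\,\frac{1+m_i}{1-m_i}\,k_{ij}\,r^{q_j/q_i}.$$

*The small-gain condition.* By (15), we can fix $\nu>1$ such that $\Gamma(\nu s)_i<s_i$ for all $i$. The map $\Gamma$ commutes with the dilations $\Delta_t(\sigma)=(t^{1/q_i}\sigma_i)_i$. Given $\sigma\ne0$, take the least $t$ with $\sigma\le\Delta_t(s)$, and an index $i$ at which equality holds. Then

$$\Gamma(\nu\sigma)_i\le t^{1/q_i}\Gamma(\nu s)_i<\sigma_i.$$

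So (2) holds with $D=\nu\,\mathrm{Id}$.

*The remaining assumptions.* As $A_i$ is Hurwitz,

$$\langle|x_i|\rangle+\langle|\dot x_i|\rangle\le C(S_i+H_i+E).$$

We also have $\operatorname{med}(x)\le2\langle|x|\rangle$ and $\|x\|_\infty\le\langle|x|\rangle+T\langle|\dot x|\rangle$. With (16), these give the second inequality in (5) and the required bound on $\|x\|_\infty$.

Finally, all nonlinear terms are $o(|x|)$, since $p_i-1>1$ and $p_j/q_i>1$. The linearization of the network is therefore $\operatorname{diag}(A_i)$, and the network is stable. ∎

The subsystems need not be passive. For $\varepsilon>0$ and $0<a<1/(1+\varepsilon)$, the function

$$G(s)=\frac{s}{s^2+\varepsilon s+1}\cdot\frac{s+a}{s+1}$$

has negative real part at small nonzero frequencies. It satisfies (14) with the density $(1-a)e^t$ on $t<0$, that is, with a multiplier that uses future values of the signal.

The last example shows that means can succeed where every choice of amplitude gains fails. We keep it simple enough that its stability could also be checked by an energy argument.

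**Example 15.** Let $\varepsilon,k>0$ and $x_i=(\zeta_i,\dot\zeta_i)$, and consider

$$\ddot\zeta_i+\varepsilon\dot\zeta_i+\zeta_i+\dot\zeta_i^{\,3}=k\,\dot\zeta_j^{\,3}+u_i,\qquad\{i,j\}=\{1,2\}.$$

Corollary 14 applies with $y_i=\dot\zeta_i$, $p_i=4$ and $\mu_i=0$. The network is ISS whenever $k<1$.

Now let $3/4<k<1$, and fix $\theta<1$ with $k\theta^3>3/4$. The function

$$\zeta(t)=-Y\cos t-\tfrac1{32}Y^3\sin3t$$

satisfies

$$g:=\ddot\zeta+\varepsilon\dot\zeta+\zeta+\dot\zeta^{\,3}=\tfrac34Y^3\sin t+O(Y^5)+O(\varepsilon Y).$$

Choose first $Y>0$ and then $\varepsilon$ small. Then $|g/k|^{1/3}\le\theta Y$. Moreover, the closed curve $\mathcal O$ traced by $(\zeta,\dot\zeta)$ has an arc on which $\dot\zeta$ increases strictly from $-\theta Y$ to $\theta Y$. Hence there is a continuous periodic input $x_j$ with values in $\mathcal O$ and $ky_j^3=g$. Under this input, subsystem $i$ has a periodic solution that runs through all of $\mathcal O$.

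Let $V_1,V_2$ be any continuous positive definite functions, for instance norms or Lyapunov functions. Let $\gamma_{ij}$ be any gains for which the subsystems, with $u=0$, satisfy

$$\limsup_{t\to\infty}V_i(x_i(t))\le\gamma_{ij}\Big(\sup_tV_j(x_j(t))\Big).$$

The solution above shows that $\Gamma(s)\ge s$ for $s_i=\max_{\mathcal O}V_i>0$. Thus no ISS gains, asymptotic gains or Lyapunov gains in the sense of [5, 6] satisfy the small-gain condition for this decomposition.

## 6 Conclusions

For finite networks of ordinary differential equations, the small-gain condition of [5] remains sufficient when the gains are tested only on periodic approximate solutions. For amplitude gains, ISS of the subsystems is replaced by Lyapunov stability of the isolated subsystems, which is also necessary. Under the additional assumptions of Theorem 4(b) and (c), amplitudes may be replaced by means or by noncausal measures of size.

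The proofs use compactness of balls in the state space, so they do not cover the infinite networks of [14, 18]. They also provide no explicit transient bound and no Lyapunov function. We leave open how far the Hurwitz assumption in part (b) can be relaxed.
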